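# The critical dimension of randomization tests for the mean vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sign-flip randomization test based on the Euclidean norm of the sample mean is known to be asymptotically exact without symmetry, however large the dimension $p$ is relative to the sample size $n$. We determine how far this extends to other statistics, in the linear model with independent innovations having enough moments. For every $1\le q<\infty$, the test based on the $\ell_q$ norm is asymptotically exact for all nonzero covariance matrices when $p=o(n^2)$. For $q\ne2$ this condition cannot be weakened at any level other than $1/2$. More generally, among statistics that add a fixed continuous function of polynomial growth over coordinates or blocks of coordinates, only the quadratic ones are exact in all dimensions. Every other one fails at some $p=O(n^2)$. Finally, if the test based on the norm of a Banach space asymptotically controls every level uniformly in the dimension, then the space has type $2-\delta$ and cotype $2+\delta$ for every small $\delta>0$.

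*Keywords:* Anti-concentration, Critical dimension, $\ell_q$ norm, Randomization test, Symmetry assumption

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed (iid) random vectors in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma$. We study tests of

$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0\tag{1}$$

when $p$ may be much larger than $n$.

Most tests of (1) measure the size of the sample mean. Bai and Saranadasa (1996) and Chen and Qin (2010) use the Euclidean norm. Other $\ell_q$ norms and sums of powers detect other alternatives (Xu et al., 2016; He et al., 2021; Kock and Preinerstorfer, 2021). The null distributions of these statistics depend on $\Sigma$ in a complicated way, so it is attractive to obtain critical values by flipping the signs of the observations. The resulting test controls the level for symmetric data. For fixed $p$ it remains asymptotically valid without symmetry (Romano, 1990).

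Wang and Xu (2019) proved that for the Euclidean norm this robustness holds with no restriction on $p$, even when $\Sigma$ has spiked eigenvalues. Wang and Xu (2022) treated a two-sample version under arbitrary covariances. The first of these papers closes by suggesting that randomization may suit high dimensional problems in general. This raises two questions. Is robustness in all dimensions a property of randomization, or of the Euclidean norm? If it is the latter, up to what dimension can other statistics be used?

Existing results do not settle these questions. Gaussian approximations over convex sets (Fang and Koike, 2020; Ling, 2026; Zhilova, 2026) require $p$ to be smaller than $n$. Giessing and Fan (2020) bootstrap $\ell_q$ statistics by way of a Gaussian approximation. These papers do not assume independent innovations, and in that generality Gaussian approximation can fail at $p\asymp n$ even for $q=2$ (Fang and Koike, 2020, Proposition 3.1). The limit theory for sums of powers cited above assumes weak dependence between coordinates. The maximum norm has a separate theory (Chernozhukov et al., 2017; see Zinovev, 2026, for sign flips).

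We answer both questions for additive statistics under independent innovations. For each $\ell_q$ norm with $q<\infty$, the test is asymptotically exact under arbitrary covariance when $p=o(n^2)$. The same holds for a class of even convex summands when the variances are bounded away from zero and infinity. Conversely, every nonquadratic summand of polynomial growth fails at some $p=O(n^2)$. Thus validity in all dimensions characterizes quadratic statistics within this family.

The order $n^2$ is familiar from studentized sums of squares, where a bias of order $p/n$ competes with a standard deviation of order $\sqrt p$ (Gregory et al., 2015). Two further things are needed here. First, bias is not the only obstruction: the $\ell_4$ statistic has no such bias, but it fails because skewness interacts with correlations of order $1/n$. Second, under arbitrary covariance the statistic need not be asymptotically normal. We therefore prove a coupling inequality and an anti-concentration inequality at the scale of its standard deviation.

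Section 2 describes the tests, and Section 3 states the main results. Section 4 gives the limiting size in examples at the critical dimension. Section 5 concludes, and the proofs are in the Appendices.

## 2. Test Procedure

For $\epsilon\in\{-1,1\}^n$ put $S(\epsilon)=n^{-1/2}\sum_i\epsilon_iX_i$, and let $S=n^{-1/2}\sum_iX_i$. Given a statistic $T:\mathbb R^p\to\mathbb R$, draw $\epsilon$ uniformly and independently of the data. The $p$-value and the test at level $\alpha\in(0,1)$ are

$$\hat p=\Pr\{T(S(\epsilon))\ge T(S)\mid X_1,\dots,X_n\},\qquad \phi_\alpha=\mathbf 1\{\hat p\le\alpha\}.\tag{2}$$

Split $x\in\mathbb R^p$ into $J$ blocks $x_{[1]},\dots,x_{[J]}$ of length $k$. We call $T$ *additive* if

$$T(x)=\sum_{j=1}^Jf(x_{[j]}),\tag{3}$$

where $k$ and $f:\mathbb R^k\to\mathbb R$ do not depend on $n$. The $\ell_q$ test has $k=1$ and $f(x)=|x|^q$. The case $q=2$ is the test of Wang and Xu (2019).

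Let $s\ge4$. A function $f:\mathbb R\to\mathbb R$ is *regular of order $s$* if:

- it is even and convex, and $f(x)>f(0)$ for $x\ne0$;
- outside a bounded interval it is $C^6$, with $|f^{(r)}(x)|\le C|x|^{s-2}$ for $2\le r\le6$.

The function $|x|^q$ is regular of order $\max(q,4)$ for each $q\ge1$. Huber's function, $\log\cosh x$ and Fisher's combining function $-\log\{2\Phi(-|x|)\}$ are regular of order 4. Here $\Phi$ is the standard normal distribution function.

## 3. Asymptotic properties

We assume

$$X_i=\mu+\Gamma Z_i,\qquad i=1,\dots,n,\tag{4}$$

where $\Gamma$ is any $p\times m$ matrix, so that $\Sigma=\Gamma\Gamma^T$. The $Z_i$ are iid with independent coordinates $z_{il}$, called innovations, which satisfy

$$\mathrm E z_{il}=0,\qquad \mathrm Ez_{il}^2=1,\qquad \mathrm E|z_{il}|^{s+2}\le K.\tag{5}$$

The constants $s$ and $K$ are fixed. Everything else in the model may depend on $n$, and limits are taken as $n\to\infty$. Let $\sigma_j^2$ and $\rho_{jj'}$ be the variances and correlations of $\Sigma$.

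**Condition 1.** $T$ has the form (3) with $k=1$, $\Sigma\ne0$, and one of the following holds.

(a) $f(x)=|x|^q$ with $1\le q<\infty$, and $s=\max(q,4)$. We set $w_j=\sigma_j^q$.

(b) $f$ is regular of order $s$, and the nonzero variances lie in $[1/K,K]$. We set $w_j=1$.

Summing over the coordinates with nonzero variance, define

$$W=\sum_jw_j,\qquad V=\sum_{j,j'}w_jw_{j'}\rho_{jj'}^2,\qquad d=W^2/V.$$

The *effective dimension* $d$ satisfies $1\le d\le p$. For $q=2$ it equals $\mathrm{tr}^2(\Sigma)/\mathrm{tr}(\Sigma^2)$. Let $F_n$ be the distribution function of $T(\Gamma G)$, where $G\sim N(0,I_m)$.

**Theorem 1.** *Assume (4), (5), Condition 1 and $\mu=0$. If $d=o(n^2)$, and in particular if $p=o(n^2)$, then*

$$\sup_t|\Pr\{T(S)\le t\}-F_n(t)|\to0\qquad\text{and}\qquad\sup_{0<\alpha<1}|\mathrm E\phi_\alpha-\alpha|\to0.$$

Next we compare the power with that of the Gaussian test which knows $\Sigma$. That test has power

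$$\Pi_n(\alpha)=\Pr\{1-F_n(T(\Gamma G+\sqrt n\mu))\le\alpha\}.$$

Let $V^+$ and $d^+$ be the values of $V$ and $d$ for the matrix $\Sigma+n\mu\mu^T$.

**Theorem 2.** *Assume (4) and (5), and let the same case of Condition 1 hold for $\Sigma$ and for $\Sigma+n\mu\mu^T$. If $d+d^+=o(n^2)$ and $V^+=O(V)$, then for every $\alpha$ and every $\eta>0$,*

$$\Pi_n(\alpha-\eta)-o(1)\le\mathrm E\phi_\alpha\le\Pi_n(\alpha+\eta)+o(1).$$

**Remark 1.** For $q=2$, the condition $V^+=O(V)$ says that the usual signal to noise ratio $n\|\mu\|^2/\sqrt{\mathrm{tr}(\Sigma^2)}$ is bounded.

We now show that the restriction on the dimension can be dropped only for quadratic statistics. Let $z^*$ be the centered variable with values $(1\pm\sqrt5)/2$ (Mammen, 1993). Its second, third and fourth moments are $1$, $1$ and $2$. Call a sequence of models (4) *elementary* if $\mu=0$, each innovation is standard normal or distributed as $z^*$, and all variances lie in $[1/2,2]$ for large $n$.

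**Theorem 3.** (i) *Assume (4), (5) with $s=4$, and $\mu=0$. Let $T$ be a polynomial of degree at most two, possibly depending on $n$, that is not constant on the column space of $\Gamma$. Then $\sup_\alpha|\mathrm E\phi_\alpha-\alpha|\to0$, with no condition on $p$.*

*In (ii)–(iv), let $c>0$ and let $T$ have the form (3). Assume that $f$ is Borel, has polynomial growth, and is not almost everywhere equal to a polynomial of degree at most two.*

(ii) *For each $\alpha\ne1/2$ there is an elementary sequence with $p\le cn^2$ for large $n$ along which $\mathrm E\phi_\alpha$ has a limit different from $\alpha$.*

(iii) *If $f$ is convex, there is an elementary sequence with $p\le cn^2$ for large $n$ along which $\mathrm E\phi_\alpha\to\beta(\alpha)$ for all $\alpha$, and $\beta(\alpha)/\alpha\to\infty$ as $\alpha\to0$.*

(iv) *If $f(x)-f(-x)$ is not almost everywhere linear, there is an elementary sequence with $p\le cn$ for large $n$ along which $\lim\mathrm E\phi_\alpha>\alpha$ for all $\alpha$.*

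Part (i) is a variant of the results of Wang and Xu (2019) and Wang and Xu (2022), included to complete the characterization. Theorem 1 and part (ii) give the critical dimension.

**Corollary 1.** *Let $f$ be regular of order $s$ and not a quadratic polynomial. Let $\alpha\ne1/2$, and let $K$ be sufficiently large. Then $\mathrm E\phi_\alpha\to\alpha$ uniformly over the null models of dimension at most $p_n$ satisfying (4), (5) and Condition 1 if and only if $p_n=o(n^2)$. This covers every $\ell_q$ test with $1\le q<\infty$ and $q\ne2$.*

The obstruction also applies to norms that are not additive. A Banach space has *type* $a$ if $\mathrm E\|\sum_l\epsilon_lx_l\|\le C(\sum_l\|x_l\|^a)^{1/a}$ for all finite families of vectors. It has *cotype* $b$ if the reverse inequality holds, up to a constant, with exponent $b$. Hilbert spaces have type 2 and cotype 2.

**Theorem 4.** *Let $T$ be the norm of an infinite dimensional real Banach space $E$. Consider all models $X_i=\sum_{l=1}^mz_{il}x_l$ with $m<\infty$, $x_l\in E$, and independent innovations that are standard normal or distributed as $z^*$. Suppose that*

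$$\limsup_{n\to\infty}\ \sup_{\text{models}}\mathrm E\phi_\alpha\le\alpha\qquad\text{for every }\alpha\in(0,1).\tag{6}$$

*Then $E$ has type $2-\delta$ and cotype $2+\delta$ for every $\delta\in(0,1)$.*

**Remark 2.** Hilbert norms satisfy (6) by Theorem 3(i), but a norm equivalent to a Hilbert norm need not. For a norm $\|\cdot\|_*$ on $\mathbb R^k$, parts (i) and (iii) of Theorem 3 show that $(\sum_j\|x_{[j]}\|_*^2)^{1/2}$ satisfies (6) exactly when $\|\cdot\|_*$ obeys the parallelogram law.

## 4. Examples

The following family shows what happens at the critical dimension. Fix a $k\times k$ covariance matrix $\Lambda$, a vector $v$ such that $\Lambda-vv^T$ is positive definite, a real number $t$ and signs $e_j$. Let

$$X_{i[j]}=g_{ij}+e_jv\,(z_{ij}+tn^{-1/2}z_{i0}),\qquad j=1,\dots,J.\tag{7}$$

Here $g_{ij}\sim N(0,\Lambda-vv^T)$, $z_{i0}\sim N(0,1)$, the other $z_{ij}$ are distributed as $z^*$, and all these variables are independent. For $Y\sim N(0,\Lambda)$ put

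$$\bar f_\Lambda(x)=\mathrm Ef(x+Y),\qquad m_r=\partial_v^r\bar f_\Lambda(0),\qquad\tau^2=\mathrm{Var}\,f(Y).$$

**Proposition 1.** *Let $T$ have the form (3), where $f$ is Borel, has polynomial growth, and is not almost everywhere constant. Assume (7), and let $\theta>0$.*

(i) *If $t=0$, all $e_j=1$ and $J/n\to\theta^2$, then $\mathrm E\phi_\alpha\to\Phi\{\Phi^{-1}(\alpha)+\theta m_3/(6\tau)\}$.*

(ii) *If $e_j=(-1)^j$, $J$ is even and $J/n^2\to\theta^2$, then $\mathrm E\phi_\alpha\to\Pr(Y_1>y_\alpha)$. Here $y_\alpha$ is the $1-\alpha$ quantile of $Y_0$,*

$$Y_0=\tau\xi'+\tfrac12\theta t^2m_2\,\xi^2,\qquad Y_1=Y_0+\theta\Big(\frac{tm_4}{6}\,\xi+\frac{m_6}{72}\Big),$$

*and $\xi,\xi'$ are independent standard normal variables.*

For the $\ell_q$ test with $\Lambda=1$ and $0<v<1$,

$$m_4=q(q-2)v^4\,\mathrm E|\xi|^q,\qquad m_6=q(q-2)(q-4)v^6\,\mathrm E|\xi|^q.$$

When $t=0$ the coordinates are independent, and part (ii) gives Table 1.

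Table 1: Limiting size of the $\ell_q$ test in (7), with $t=0$ and $p\sim\theta^2n^2$.

| | $1\le q<2$ | $q=2$ | $2<q<4$ | $q=4$ | $q>4$ |
|---|---|---|---|---|---|
| Fixed $\theta$ | $>\alpha$ | $\alpha$ | $<\alpha$ | $\alpha$ | $>\alpha$ |
| Then $\theta\to\infty$ | $1$ | $\alpha$ | $0$ | $\alpha$ | $1$ |

When $t\ne0$, the term in $m_4$ makes the test liberal at small levels for every $q\ne2$, including $q=4$. The correlations responsible have order $1/n$. If instead all correlations are at least $\rho$ in absolute value, then $d\le\rho^{-2}$. Theorem 1 then gives exactness for arbitrary $p$ as soon as $n\rho\to\infty$.

## 5. Concluding Remark

Among additive statistics, robustness to asymmetry in all dimensions belongs to the quadratic ones alone. The other $\ell_q$ tests with finite $q$ are robust under arbitrary covariance for $p=o(n^2)$, and not uniformly beyond that.

Our positive results use full independence of the innovations, whereas Wang and Xu (2019) require only a factorization of mixed moments. Studentized coordinates are not covered. Theorem 4 gives a necessary condition only, and we do not know whether (6) forces $E$ to be isomorphic to a Hilbert space.

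## Appendices

In Appendices A and B, the constants $C$ and $c$ depend only on $f$, $s$ and $K$. We enlarge $K$ so that normal innovations satisfy (5). Let $\gamma_j^T$ be the $j$th row of $\Gamma$ divided by $\sigma_j$. Then

$$\Psi(y):=T(\Gamma y)=\text{const}+\sum_jw_jf_j(\gamma_j^Ty),$$

where $f_j(x)=|x|^q$ in case (a) and $f_j(x)=f(\sigma_jx)$ in case (b). Multiplying $T$ and the weights by a constant, we assume $V=1$.

Put $M=\sum_jw_j\gamma_j\gamma_j^T$ and $\lambda=W/n=\sqrt d/n$. The Frobenius norm of $M$ is $\|M\|_F=1$. Hence

$$\sum_lM_{ll}^2\le1,\qquad\Big\|\sum_jw_j\beta_j\gamma_j\Big\|^2\le\sum_jw_j\beta_j^2\quad\text{for all real }\beta_j.\tag{A.1}$$

Using a smooth even cutoff, write $f_j=g_j+h_j$ with both parts even. Here $g_j$ is supported in $[-C,C]$, $g_j''$ is a signed measure of total variation at most $C$, and

$$|h_j^{(r)}(x)|\le C(1+|x|)^{s-2},\qquad2\le r\le6.$$

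## Appendix A. Proof of Theorem 1

The first lemma is the device of Hoeffding (1952). Let $\epsilon'$ be an independent copy of $\epsilon$.

**Lemma 1.** *Let $H_n$ be continuous distribution functions. Suppose that, uniformly in $t$,*

$$\Pr\{T(S(\epsilon))\le t\}-H_n(t)\to0,\qquad\Pr\{T(S(\epsilon))\le t,\ T(S(\epsilon'))\le t\}-H_n(t)^2\to0.$$

*Then $\hat p=1-H_n(T(S))+o_P(1)$.*

*Proof.* Let $\hat H$ be the distribution function of $T(S(\epsilon))$ given the data. The assumptions give $\sup_t\mathrm E\{\hat H(t)-H_n(t)\}^2\to0$. Monotonicity and a finite grid of quantiles of $H_n$ then give $\sup_t|\hat H(t)-H_n(t)|=o_P(1)$. Finally, $\hat p=1-\hat H(T(S)-)$. $\square$

The next lemma is the anti-concentration inequality. Sharper bounds for the Euclidean norm are due to Götze et al. (2019).

**Lemma 2.** *For each $\eta\in(0,1)$ there is $\delta>0$, depending only on $\eta,f,s,K$, such that $\Pr\{t\le\Psi(G)<t+\delta\}\le5\eta$ for all $t$. In particular, the functions $F_n$ are uniformly equicontinuous.*

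*Proof.* We dilate a part of $G$, chosen so that $\Psi$ increases while the law of $G$ changes little. For $\theta\in(0,1)$ to be fixed later, let $B=M(M+\theta I)^{-1}$. The eigenvalues of $M$ lie in $[0,1]$ and their squares sum to 1. Therefore

$$\|B\|_F\le1/\theta,\qquad\|(I-B)M\|\le\theta,\qquad I-B\succeq\tfrac\theta2I,\qquad b:=\mathrm{tr}(BM)\ge\tfrac12.$$

Write $G=Y+H$ with independent $Y\sim N(0,I-B)$ and $H\sim N(0,B)$. Put $Y_j=\gamma_j^TY$, $H_j=\gamma_j^TH$, $b_j=\mathrm{Var}\,H_j$ and $v_j=1-b_j\ge\theta/2$. Then $\sum_jw_jb_j=b$. Define

$$D=\sum_jw_jH_jf_j'(Y_j+H_j).$$

*Conditional mean of $D$.* The function $\nu_j(h)=\mathrm Ef_j'(Y_j+h)$ is odd and nondecreasing. Let $\varphi_j$ be the density of $Y_j$. For $h>0$,

$$\nu_j(h)=\int_0^\infty f_j'(y)\{\varphi_j(y-h)-\varphi_j(y+h)\}\,dy\ge f_j'(\eta/2)\Pr(|Y_j-\eta/2|<h),$$

because the integrand is nonnegative. The right derivative $f_j'(\eta/2)$ has a positive lower bound that does not depend on $j$.

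Take $h=\eta\sqrt{b_j}$. If $b_j\ge1/4$, the last probability is at least $\Phi(\eta)-1/2$. If $b_j<1/4$, it is at least $ch$. So for some $c_\eta>0$ not depending on $\theta$,

$$\mathrm E(D\mid H)\ge c_\eta\sum_jw_jb_j\mathbf 1\{|H_j|\ge\eta\sqrt{b_j}\}.$$

Each indicator vanishes with probability at most $\eta$. By Markov's inequality, $\mathrm E(D\mid H)\ge c_\eta b/2$ with probability at least $1-2\eta$.

*Conditional variance of $D$.* The covariance matrix of $(\sqrt{w_j}Y_j)_j$ has operator norm $\|(I-B)M\|\le\theta$. Hence the correlation matrix $P$ of $(Y_j)_j$ satisfies $P\preceq\theta\,\mathrm{diag}\{1/(w_jv_j)\}$. By the Schur product theorem, each positive entrywise power of $P$ satisfies the same bound. Expanding in Hermite polynomials, as in Arcones (1994), gives

$$\mathrm{Var}(D\mid H)\le\theta\sum_j\frac{w_j}{v_j}H_j^2\,\mathrm{Var}\{f_j'(Y_j+H_j)\mid H\}.$$

We claim that $\mathrm E[H_j^2\,\mathrm{Var}\{f_j'(Y_j+H_j)\mid H\}]\le Cb_j\sqrt{v_j}$. For $v_j\ge1/2$ this follows from the Cauchy–Schwarz inequality.

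For $v_j<1/2$, bound the left side by $\mathrm EH_j^2\{f_j'(H_j+Y_j)-f_j'(H_j)\}^2$. The part $h_j$ contributes at most $Cv_j$. The part $g_j$ contributes at most $C\,\mathrm E|Y_j|$. Indeed, $g_j'$ is bounded, $x^2$ times the density of $H_j$ is bounded, and $\int|g_j'(x+y)-g_j'(x)|\,dx\le C|y|$. This proves the claim.

Thus $\mathrm E\,\mathrm{Var}(D\mid H)\le C\sqrt\theta\,b$. By Chebyshev's inequality we can fix $\theta=\theta(\eta)$ such that $\Pr(D<c_\eta/8)\le3\eta$.

*Dilation.* Let $a=\eta\theta$. Convexity gives $\Psi(G+aH)\ge\Psi(G)+aD$. The vector $G+aH$ has law $N(0,I+(2a+a^2)B)$. By Pinsker's inequality, its total variation distance from $N(0,I)$ is at most $2a\|B\|_F\le2\eta$. With $\delta=ac_\eta/8$ we obtain

$$\Pr\{\Psi(G)\ge t\}\le\Pr\{\Psi(G+aH)\ge t+\delta\}+3\eta\le\Pr\{\Psi(G)\ge t+\delta\}+5\eta.\qquad\square$$

Call a random vector $U$ *admissible* if its coordinates have the form $U_l=n_l^{-1/2}\sum_{i=1}^{n_l}y_{il}$, where $n_l\ge n/3$ and the $y_{il}$ are independent and satisfy (5). A standard normal vector is admissible.

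Let $N=c\sqrt n$ with $c$ small. On $[-2N,2N]$ the logarithm $\psi_l$ of the characteristic function of $U_l$ is well defined, and

$$|\psi_l'''|\le Cn^{-1/2},\qquad|\psi_l^{(4)}|\le Cn^{-1},\qquad\mathrm{Re}\,\psi_l(x)\le-x^2/4.$$

Also $\psi_l'(0)=0$, $\psi_l''(0)=-1$, and $\psi_l'''(0)$ is purely imaginary. Write $\varphi(a)=\mathrm E\exp(\mathrm ia^TU)$. For a unit vector $\gamma$ and $0\le t\le N$, Taylor's formula gives

$$|\mathrm{Im}\,\varphi(t\gamma)|\le\frac{Ct^3e^{-t^2/4}}{\sqrt n},\qquad|\mathrm{Re}\,\varphi(t\gamma)-e^{-t^2/2}|\le\frac{C(t^4+t^6)e^{-t^2/4}}n.\tag{A.2}$$

The following variance bound is uniform in the frequency. It is what allows $f$ to have corners.

**Lemma 3.** *If $U$ is admissible, $\lambda\le1$, $0\le t\le N$ and $c_j\in[-1,1]$, then $\mathrm{Var}\{\sum_jw_jc_j\cos(t\gamma_j^TU)\}\le C$.*

*Proof.* With $a=t\gamma_j$ and $b=\pm t\gamma_{j'}$, the covariance of the $j$th and $j'$th cosines is

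$$\tfrac12\sum_\pm\mathrm{Re}\{\varphi(a+b)-\varphi(a)\varphi(b)\}.$$

We have $\varphi(a+b)=\varphi(a)\varphi(b)e^\Theta$, where $\Theta=\sum_l\int_0^{a_l}\int_0^{b_l}\psi_l''(x+y)\,dy\,dx$.

Let $\omega(a)$ be the vector with coordinates $\psi_l'(a_l)+a_l$, which are $O(a_l^2/\sqrt n)$. Let $\kappa_{jj'}=\sum_l\gamma_{jl}^2\gamma_{j'l}^2$. Since $\psi_l''(x+y)=\psi_l''(x)+\psi_l''(y)+1+O(|xy|/n)$,

$$|\Theta-\Theta_0|\le Ct^4\kappa_{jj'},\qquad\text{where }\Theta_0=-a^Tb+\omega(a)^Tb+\omega(b)^Ta.$$

By the Cauchy–Schwarz inequality, $|\Theta|+|\Theta_0|\le C(1+t)^4(|\rho_{jj'}|+\kappa_{jj'}^{1/2})$. We claim that

$$|\varphi(a+b)-\varphi(a)\varphi(b)(1+\Theta_0)|\le C(\rho_{jj'}^2+\kappa_{jj'}).\tag{A.3}$$

If $|\rho_{jj'}|>1/2$, this holds because the left side is bounded. Otherwise both $|\varphi(a+b)|$ and $|\varphi(a)\varphi(b)|$ are at most $e^{-t^2/4}$. The claim then follows from $|e^\Theta-1-\Theta|\le|\Theta|^2\max(1,|e^\Theta|)$.

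Since $\sum_{j,j'}w_jw_{j'}\kappa_{jj'}=\sum_lM_{ll}^2\le1$, the errors in (A.3) contribute at most $C$ to the variance. Define

$$x=\sum_jw_jc_j\varphi(t\gamma_j)\,t\gamma_j,\qquad y=\sum_jw_jc_j\varphi(t\gamma_j)\,\omega(t\gamma_j).$$

Using $\varphi(-a)=\overline{\varphi(a)}$ and $\omega(-a)=-\overline{\omega(a)}$, the terms in $\Theta_0$ sum to

$$\|\mathrm{Im}\,x\|^2-2(\mathrm{Im}\,y)^T\mathrm{Im}\,x.$$

By (A.1) and (A.2), $\|\mathrm{Im}\,x\|^2\le C\lambda$. Also $|y_l|\le CM_{ll}$, so $\|y\|\le C$. $\square$

We use the following theorem of Bobkov (2018). Suppose the $y_i$ are independent and centered, with $\sum_i\mathrm Ey_i^2=1$. Then $\sum_iy_i$ can be coupled with a standard normal variable at $L^s$ distance at most $c_s(\sum_i\mathrm E|y_i|^{s+2})^{1/s}$.

Given an admissible $U$, we apply this independently to each coordinate, leaving normal coordinates unchanged. This yields $G\sim N(0,I)$ such that the pairs $(U_l,G_l)$ are independent and $R=U-G$ satisfies

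$$\|\gamma^TR\|_{L^s}\le Cn^{-1/2}\quad\text{for every unit vector }\gamma.\tag{A.4}$$

The passage from coordinates to general $\gamma$ is the Marcinkiewicz–Zygmund inequality. The coupling does not depend on $\Psi$.

**Proposition 2.** *If $U$ is admissible and $\lambda\le1$, then $\mathrm E|\Psi(U)-\Psi(G)|\le C\lambda^{1/4}$.*

*Proof.* Put $u_j=\gamma_j^TU$, $\xi_j=\gamma_j^TG$, $r_j=u_j-\xi_j$ and $L=\lambda^{-1/4}$. By Fourier inversion, $g_j(x)=\int_0^\infty a_j(t)\cos(tx)\,dt$ with $|a_j(t)|\le C(1+t)^{-2}$. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to 1 near zero and to 0 outside $[-1,1]$. Split $f_j$ into

$$\begin{aligned}
f_{j1}(x)&=h_j(x)+\int_0^La_j(t)\chi(t/N)\cos(tx)\,dt,\\
f_{j2}(x)&=\int_L^\infty a_j(t)\chi(t/N)\cos(tx)\,dt,\\
f_{j3}(x)&=\int_0^\infty a_j(t)\{1-\chi(t/N)\}\cos(tx)\,dt.
\end{aligned}$$

Let $\Delta_i=\sum_jw_j\{f_{ji}(u_j)-f_{ji}(\xi_j)\}$ for $i=1,2,3$.

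*High frequencies.* Let $\zeta$ be the inverse Fourier transform of $\{\chi(t)-1\}/t^2$. The latter function and its second derivative are integrable, so $|\zeta(x)|\le C/(1+x^2)$. Comparing Fourier transforms,

$$f_{j3}(x)=N^{-1}\int\zeta(N(x-y))\,g_j''(dy).$$

By the Berry–Esseen theorem, $u_j$ falls in any interval of length $1/N$ with probability at most $C/N$. Hence $\mathrm E|f_{j3}(u_j)|\le C/n$, and likewise for $\xi_j$. Thus $\mathrm E|\Delta_3|\le C\lambda$.

*The mean.* Write $u_j=\sum_\iota\beta_\iota y_\iota$ in terms of the underlying independent variables. Then $\sum_\iota\beta_\iota^2=1$ and $|\beta_\iota|\le\sqrt{3/n}$. Replacing the $y_\iota$ by normal variables one at a time gives

$$\mathrm Eh_j(u_j)-\mathrm Eh_j(\xi_j)=\tfrac16\sum_\iota\beta_\iota^3\,\mathrm Ey_\iota^3\;\mathrm Eh_j'''(Q_\iota)+O(1/n),$$

where $Q_\iota$ is the hybrid sum without its $\iota$th term. Since $h_j'''$ is odd, a second replacement gives $\mathrm Eh_j'''(Q_\iota)=O(n^{-1/2})$. So the displayed difference is $O(1/n)$. By (A.2), the cosine terms in $f_{j1}+f_{j2}$ also contribute $O(1/n)$. Hence $|\mathrm E(\Delta_1+\Delta_2)|\le C\lambda$.

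*Middle frequencies.* Apply Lemma 3 to $U$ and to $G$. Minkowski's inequality gives $(\mathrm{Var}\,\Delta_2)^{1/2}\le C/L$.

*Low frequencies.* We have $|f_{j1}''(x)|\le CL(1+|x|)^{s-2}$. Let $\ell=\sum_jw_jf_{j1}'(\xi_j)r_j$. Taylor's formula, Hölder's inequality and (A.4) give $\mathrm E|\Delta_1-\ell|\le CL\lambda$.

For each $l$, write

$$\ell=R_lA_l+\sum_jw_jf_{j1}'(\xi_j)(r_j-\gamma_{jl}R_l),\qquad A_l=\sum_jw_j\gamma_{jl}f_{j1}'(\xi_j).$$

The second term of $\ell$ depends on the pair $(U_l,G_l)$ only through $G_l$. The Efron–Stein and Gaussian Poincaré inequalities therefore give

$$\mathrm{Var}\,\ell\le2\sum_l\mathrm ER_l^2A_l^2+2\sum_l\mathrm E\Big\{\sum_jw_j\gamma_{jl}f_{j1}''(\xi_j)(r_j-\gamma_{jl}R_l)\Big\}^2.$$

By (A.1) and (A.4), the second sum is at most

$$2\sum_jw_j\mathrm E\{f_{j1}''(\xi_j)^2r_j^2\}+CL^2n^{-1}\sum_lM_{ll}^2\le CL^2\lambda.$$

For the first sum, let $\bar A_l$ be the average of $A_l$ over $G_l$. It is independent of $R_l$, and resampling $G_l$ shows that $\|A_l-\bar A_l\|_{L^4}\le CLM_{ll}$. Since $A_l$ is odd in $G$, the Poincaré inequality gives

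$$\sum_l\mathrm EA_l^2\le\sum_{j,j'}w_jw_{j'}\rho_{jj'}^2\,\mathrm E\{f_{j1}''(\xi_j)f_{j'1}''(\xi_{j'})\}\le CL^2.$$

Thus $\sum_l\mathrm ER_l^2A_l^2\le CL^2/n$, and $\mathrm{Var}\,\ell\le CL^2\lambda$.

Collecting the bounds,

$$\mathrm E|\Psi(U)-\Psi(G)|\le C(\lambda+L^{-1}+L\lambda+L\lambda^{1/2})\le C\lambda^{1/4}.\qquad\square$$

*Proof of Theorem 1.* Here $\lambda\to0$. By Proposition 2, Markov's inequality and Lemma 2,

$$\sup_t\Pr\big(\mathbf 1\{\Psi(U)\le t\}\ne\mathbf 1\{\Psi(G)\le t\}\big)\to0,\tag{A.5}$$

uniformly over admissible $U$. Taking $U=n^{-1/2}\sum_iZ_i$ proves the first assertion.

Now condition on $\epsilon$ and $\epsilon'$. Let $n_\pm$ be the number of indices with $\epsilon_i\epsilon_i'=\pm1$, and let $\varrho=(n_+-n_-)/n$. Since $\mathrm E\varrho^2=1/n$, we may assume $|\varrho|\le1/3$. Put

$$U_\pm=n_\pm^{-1/2}\sum_{i:\,\epsilon_i\epsilon_i'=\pm1}\epsilon_iZ_i,\qquad a_\pm=\sqrt{n_\pm/n}.$$

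The vector $(U_+,U_-)$ is admissible, and the two randomized statistics are $\Psi(a_+U_+\pm a_-U_-)$. For each choice of sign, the vectors $(a_+\gamma_j,\pm a_-\gamma_j)$ have the same inner products as the $\gamma_j$. So (A.5) applies to both statistics under a single coupling.

It replaces them by $\Psi(G')$ and $\Psi(G'')$, where $G'$ and $G''$ are jointly normal standard vectors with cross-covariance $\varrho I$. By Hermite expansion, the covariance of $\mathbf 1\{\Psi(G')\le t\}$ and $\mathbf 1\{\Psi(G'')\le t\}$ is at most $|\varrho|$ in absolute value.

Lemma 1 now gives $\hat p=1-F_n(T(S))+o_P(1)$. By the first assertion and the continuity of $F_n$, this converges in law to the uniform distribution. $\square$

## Appendix B. Proof of Theorem 2

Let $U$ be admissible and coupled with $G$ as above, and let $\xi$ be an independent standard normal variable. Define the random convex functions

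$$A(x)=T(\Gamma U+x\sqrt n\mu),\qquad B(x)=T(\Gamma G+x\sqrt n\mu).$$

Apply Proposition 2 to the matrix $(\Gamma,\sqrt n\mu)$ and the admissible vector $(U,\xi)$. Since $V^+=O(1)$ and $d^+=o(n^2)$, we get $\mathrm E|A(\xi)-B(\xi)|\to0$.

Even functions have no first Hermite coefficient, so $\mathrm{Var}\,B(\xi)\le CV^+$. Hence $A-\mathrm EB(\xi)$ and $B-\mathrm EB(\xi)$ have $L^1[-3,3]$ norms of order $O_P(1)$. The Lipschitz constant of a convex function on $[-2,2]$ is at most a constant times its $L^1[-3,3]$ norm. So $A$ and $B$ have Lipschitz constants $O_P(1)$ on $[-2,2]$. Since $\int_{-2}^2|A-B|=o_P(1)$, it follows that $A(1)-B(1)=o_P(1)$. All these bounds are uniform over admissible $U$.

Let $\bar\epsilon=n^{-1}\sum_i\epsilon_i$. Taking $U=n^{-1/2}\sum_i\epsilon_iZ_i$, conditionally on $\epsilon$, gives

$$T(S(\epsilon))=A(\bar\epsilon)=A(0)+o_P(1).$$

Here $A(0)$ is the randomized statistic of the centered data. By the proof of Theorem 1 and Lemma 2, Lemma 1 therefore still applies with $H_n=F_n$. Taking $U=n^{-1/2}\sum_iZ_i$ gives $T(S)=A(1)$. Using Lemma 2 again,

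$$\hat p=1-F_n(B(1))+o_P(1),$$

and the theorem follows. $\square$

## Appendix C. Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Fix $\epsilon$, and let $\zeta=n^{-1/2}\sum_i\epsilon_iz_{i1}$. Let $h$ be smooth with derivatives of polynomial growth, and let $\bar h$ be its convolution with $N(0,1)$. We use the Edgeworth expansion for smooth functions (Barbour, 1986): uniformly in $\epsilon$ and bounded $x$,

$$\mathrm Eh(x+\zeta)=\bar h(x)+\frac{\bar\epsilon\,\bar h'''(x)}{6\sqrt n}+\frac{\bar\epsilon^2\bar h^{(6)}(x)}{72n}-\frac{\bar h^{(4)}(x)}{24n}+O(n^{-3/2}).\tag{C.1}$$

To check it directly, let $Q_i$ and $P$ be the operators that average over a shift by $\epsilon_iz^*/\sqrt n$ and by $N(0,1/n)$. Taylor's formula gives

$$(Q_i-P)h=P\Big\{\frac{\epsilon_ih'''}{6n^{3/2}}-\frac{h^{(4)}}{24n^2}\Big\}+O(n^{-5/2}),$$

with a remainder of polynomial growth. Insert this three times in the identity

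$$Q_1\cdots Q_n-P^n=\sum_iQ_1\cdots Q_{i-1}(Q_i-P)P^{n-i}.$$

Since $\sum_{i'<i}\epsilon_{i'}\epsilon_i=(n^2\bar\epsilon^2-n)/2$, this gives (C.1).

Now condition also on the $z_{i0}$, and put $\xi=n^{-1/2}\sum_i\epsilon_iz_{i0}$. Apply (C.1) with $h(y)=\mathrm Ef(g_{11}+e_jvy)$ and $x=t\xi/\sqrt n$. This $h$ is smooth because $\Lambda-vv^T$ is positive definite, and $\bar h^{(r)}(0)=e_j^rm_r$. For bounded $\xi$, the conditional mean of $f(S(\epsilon)_{[j]})$ is therefore

$$m_0+\frac{e_j}{\sqrt n}\Big(tm_1\xi+\frac{\bar\epsilon m_3}6\Big)+\frac1n\Big(\frac{t^2m_2\xi^2}2+\frac{\bar\epsilon\,tm_4\xi}6+\frac{\bar\epsilon^2m_6}{72}-\frac{m_4}{24}\Big)+O(n^{-3/2}).\tag{C.2}$$

Given $\epsilon$, $\epsilon'$ and the $z_{i0}$, the blocks are independent. When $n^{-1}\sum_i\epsilon_i\epsilon_i'\to0$ and the two values of $\xi$ stay bounded, the pair $(S(\epsilon)_{[j]},S(\epsilon')_{[j]})$ converges in law to two independent $N(0,\Lambda)$ vectors. The convergence holds in total variation, because the pair contains an independent nondegenerate normal summand. Moments of all orders are bounded.

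Hence the conditional variances of the two values of $f$ tend to $\tau^2$, and their covariance tends to zero. By Lyapunov's theorem, the two conditionally centered sums, divided by $\sqrt J$, converge to independent $N(0,\tau^2)$ variables. The same argument applies to the observed statistic. The two values of $\xi$ are asymptotically independent standard normal variables.

Sum (C.2) over $j$, with $\bar\epsilon=1$ for the observed statistic and $\bar\epsilon=o_P(1)$ for a randomized one. Subtract $J\{m_0-m_4/(24n)\}$ and divide by $\sqrt J$.

In case (i), the observed statistic has limit $N(\theta m_3/6,\tau^2)$ and the randomized ones have limit $N(0,\tau^2)$. In case (ii), the terms in $e_j$ cancel, and the limits are $Y_1$ and $Y_0$. In both cases the two randomized statistics are asymptotically independent, so Lemma 1 completes the proof. $\square$

*Proof of Theorem 3.* (i) Write $T(\Gamma y)=y^TAy+b^Ty+\text{const}$ with $A$ symmetric, and scale so that $\|A\|_F^2+\|b\|^2=1$. Under the coupling (A.4),

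$$T(\Gamma U)-T(\Gamma G)=\sum_lA_{ll}(U_l^2-G_l^2)+2\sum_{l<l'}A_{ll'}(U_lU_{l'}-G_lG_{l'})+b^TR.$$

Each of the three sums has orthogonal terms and second moment at most $C/n$. The inequality of Carbery and Wright (2001) states that $\Pr\{|P(G)|\le\delta\|P(G)\|_{L^2}\}\le C\sqrt\delta$ for every nonzero polynomial $P$ of degree at most two. These two facts replace Proposition 2 and Lemma 2 in the proof of Theorem 1.

For the other parts, let $\mathcal O$ be a small open neighborhood of $I_k$ among symmetric matrices. Suppose that all third derivatives of $\bar f_\Lambda$ vanish at $0$ for every $\Lambda\in\mathcal O$. By the heat equation, differentiation in $\Lambda$ amounts to two differentiations in $x$. So all derivatives of odd order at least three vanish at $0$. Since $\bar f_\Lambda$ is entire, its odd part is linear. Gaussian convolution is injective on functions of polynomial growth, so the odd part of $f$ is almost everywhere linear.

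In the same way, if all fourth derivatives vanish at $0$ for every $\Lambda\in\mathcal O$, then the even part of $f$ is almost everywhere quadratic.

(iv) By the preceding argument and polarization, we can choose $\Lambda\in\mathcal O$ and a small $v$ with $m_3>0$. Proposition 1(i) with small $\theta$ proves (iv). Its limit formula also proves (ii) and (iii) for such $f$.

For the remaining $f$, the even part is not almost everywhere quadratic. Choose $\Lambda\in\mathcal O$ and a small $v$ with $m_4\ne0$. Let $\beta(\alpha;\theta,t)$ be the limit in Proposition 1(ii).

(ii) If $m_6\ne0$, then $\beta(\alpha;\theta,0)\ne\alpha$ for every $\theta>0$.

If $m_6=0$, let $t\downarrow0$ with $\theta=t^{-3/2}$. Then $\theta t^2\to0$ and $\theta t\to\infty$, so $\beta\to1/2\ne\alpha$. Thus for some $t$ the function $\theta\mapsto\beta(\alpha;\theta,t)$ is not identically $\alpha$.

This function is real analytic on $(0,\infty)$. Indeed, the distribution functions of $Y_0/\theta$ and $Y_1/\theta$ are convolutions of fixed laws with $N(0,\tau^2/\theta^2)$. They are jointly analytic in their argument and in $\theta$, and they have positive densities, so the implicit function theorem applies. Hence $\beta\ne\alpha$ for arbitrarily small $\theta$, which proves (ii).

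(iii) Take $t=1$ and $\theta$ small. Convexity gives $m_2\ge0$. If $m_2=0$, then $Y_0$ and $Y_1$ are normal and $Y_1$ has the larger variance, which gives the claim.

Otherwise let $a=\theta m_2/2$. Then $Y_1=\tau\xi'+a(\xi+b)^2+b'$ for constants $b\ne0$ and $b'$. For large $y$,

$$\Pr(Y_0>y)\le Ce^{-y/(2a)},\qquad\Pr(Y_1>y)\ge\tfrac12\Phi\big\{|b|-\sqrt{(y-b')/a}\big\}.$$

The lower bound equals $\exp\{-y/(2a)+|b|\sqrt{y/a}+O(\log y)\}$. So the ratio of the two tails tends to infinity. $\square$

## Appendix D. Proof of Theorem 4

Let $a$ be the supremum of the types of $E$, and let $b\le\infty$ be the infimum of its cotypes. The theorem of Maurey and Pisier (1976) states the following. For $q\in\{a,b\}$, every $p$ and every $\delta>0$, there is a linear map $L:\mathbb R^p\to E$ with

$$\|x\|_q\le\|Lx\|\le(1+\delta)\|x\|_q.$$

Suppose that $(a,b)\ne(2,2)$. Every finite dimensional normed space embeds almost isometrically in $\ell_\infty^r$ for large $r$, so $b=\infty$ gives such maps for $q=1$ as well. Thus they exist for some finite $q\ne2$.

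By Theorem 3(iii), there are a level $\alpha$ and a sequence of models (7) along which the size of the $\ell_q$ test tends to a limit greater than $\alpha$.

Fix $n$. The data have a density. So, almost surely, $\|S(\epsilon)\|_q\ne\|S\|_q$ for every $\epsilon\ne\pm(1,\dots,1)$. The two excluded sign vectors give ties under any norm. Therefore, as $\delta\to0$ along a sequence, the $p$-value computed in $E$ from $LX_1,\dots,LX_n$ is almost surely eventually equal to the $\ell_q$ $p$-value.

It follows that the supremum in (6) is at least the size of the $\ell_q$ test for each $n$. This contradicts (6). $\square$

## References

Arcones, M.A., 1994. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. The Annals of Probability 22, 2242–2274.

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

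Barbour, A.D., 1986. Asymptotic expansions based on smooth functions in the central limit theorem. Probability Theory and Related Fields 72, 289–303.

Bobkov, S.G., 2018. Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. Probability Theory and Related Fields 170, 229–262.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters 8, 233–248.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. The Annals of Statistics 38, 808–835.

Chernozhukov, V., Chetverikov, D., Kato, K., 2017. Central limit theorems and bootstrap in high dimensions. The Annals of Probability 45, 2309–2352.

Fang, X., Koike, Y., 2020. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

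Giessing, A., Fan, J., 2020. Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.

Götze, F., Naumov, A., Spokoiny, V., Ulyanov, V., 2019. Large ball probabilities, Gaussian comparison and anti-concentration. Bernoulli 25, 2538–2563.

Gregory, K.B., Carroll, R.J., Baladandayuthapani, V., Lahiri, S.N., 2015. A two-sample test for equality of means in high dimension. Journal of the American Statistical Association 110, 837–849.

He, Y., Xu, G., Wu, C., Pan, W., 2021. Asymptotically independent U-statistics in high-dimensional testing. The Annals of Statistics 49, 154–181.

Hoeffding, W., 1952. The large-sample power of tests based on permutations of observations. The Annals of Mathematical Statistics 23, 169–192.

Kock, A.B., Preinerstorfer, D., 2021. Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. arXiv:2103.11201.

Ling, Z., 2026. The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

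Mammen, E., 1993. Bootstrap and wild bootstrap for high dimensional linear models. The Annals of Statistics 21, 255–285.

Maurey, B., Pisier, G., 1976. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. Studia Mathematica 58, 45–90.

Romano, J.P., 1990. On the behavior of randomization tests without a group invariance assumption. Journal of the American Statistical Association 85, 686–692.

Wang, R., Xu, W., 2022. An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.

Wang, R., Xu, X., 2019. A feasible high dimensional randomization test for the mean vector. Journal of Statistical Planning and Inference 199, 160–178.

Xu, G., Lin, L., Wei, P., Pan, W., 2016. An adaptive two-sample test for high-dimensional means. Biometrika 103, 609–624.

Zhilova, M., 2026. Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.

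Zinovev, R., 2026. Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.
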